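# Exact reach-avoid sets for robotic manipulators on a path, under piecewise regular constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which states of an $N$-link manipulator, moving forward along a prescribed path under torque limits, can reach a target in finite time without leaving a constraint set. McGovern, Athanasopoulos and McLoone compute an inner approximation of this set when the constraints form one band and the target is a segment. We compute the set itself, allowing islands, planar targets, zero-inertia points and standstill. We assume that the boundaries are given by $n$ vertices and edges with fixed sign conditions, and that only finitely many states are saturated at rest or at a zero-inertia point. The maximal reach-avoid set is then described by at most $4n$ extremal arcs. It is found in $O(n\log n)$ operations, where exact operations on scalar trajectories have unit cost. For a target at one path position, and under further nondegeneracy conditions, we also find the least area that Lipschitz feedback of gain $L$ must give up. It equals $(\Gamma+o(1))L^{-2}$, with $\Gamma$ explicit.

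## I. Introduction

A robot that works near people must often change its speed along a path that is already fixed. To do so safely, it needs to know from which positions and speeds the task can still be completed. Projecting the dynamics on the path makes this a planar problem for any number of links: a double integrator with state-dependent input bounds [3]–[5].

Most work on this model seeks one time-optimal motion. Shin and McKay [4] already allowed inadmissible islands in the phase plane, and Pham [6] treated zero-inertia singularities. Consolini et al. [7] give an exact solution in a band when the acceleration bounds depend on position only.

Sets of motions appear in velocity propagation [8], [9], which returns the speeds attainable at one end of the path. Reachability methods [10], [11] compute controllable sets of a discretised problem, and the optimal profile of [10] converges under convexity assumptions [12].

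McGovern, Athanasopoulos and McLoone [1] ask for the whole *reach-avoid set* of the continuous system. Their Theorem 1 states that their algorithm terminates and returns a reach-avoid set. That set is an inner approximation, with no bound on what is left out. The constraints must form a band and the target must be a vertical segment, and other shapes are left as future work. The framework is developed further in [2]; our comparisons are with [1].

**Illustrative Example 1.** Let $s$ be the path position and $y=\dot s^2/2$, and suppose $|\ddot s|\le1$. Remove from $[0,1]\times[1,2]$ the open disc with centre $(1/2,3/2)$ and radius $1/10$, and take the right side as target. The states that cannot reach it lie between the disc and its two tangents of slope $\pm1$ on the left. The tangents meet at a *fork*, where the robot must commit to passing above or below the island.

Our results are as follows.

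- Given a finite description of the boundaries (Assumption 2), Theorem 1 computes the **maximal** reach-avoid set exactly, in $O(n\log n)$ exact operations on scalar trajectories. Assumption 2 extends the finite partition that the algorithm of [1] takes as input. Section VII shows that some such assumption is necessary.
- Without Assumption 2, and for semialgebraic targets, Corollary 1 gives an inner approximation containing every state that can reach the target with a prescribed margin.
- Under nondegeneracy conditions (Assumption 3), Theorem 2 shows that one Lipschitz feedback serves the whole maximal set exactly when there is no fork. Otherwise it gives the sharp asymptotic loss.

Several ingredients are known. The squared-speed coordinate is classical [5], as is taking the minimum of forward and backward extremal curves [3], [4], [7]. The actuation level and the sign partition come from [1]. Plane sweeps [15] and related constructions give reachable regions under constant slope bounds [13], [14]. The barrier property of the boundary is studied in [16], and the obstruction that obstacles pose to continuous feedback is discussed in [17].

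Section II fixes the setting. Sections III and IV study the acceleration bounds and the ordering of trajectories. Section V gives the algorithm, Section VI treats feedback, and Section VII gives examples. Section VIII concludes. All proofs are in the Appendix.

## II. Preliminaries

*Notation:* Interiors and boundaries are taken in $\mathbb R^2$. We write a state either as $x=(x_1,x_2)=(s,\dot s)$ or as $(s,y)$ with $y=x_2^2/2$. A prime denotes $d/ds$. The *axis* is $\{y=0\}$. The slice of a set $\mathcal S$ is $\mathcal S(s)=\{y:(s,y)\in\mathcal S\}$.

The projected dynamics and the torque limits are
$$\dot x_1=x_2,\qquad \dot x_2=u,\tag{1}$$
$$\tau_i^{\min}(x)\le M_i(x_1)u+C_i(x_1)x_2^2+g_i(x_1)\le\tau_i^{\max}(x),\qquad i=1,\dots,N.\tag{2}$$

**Assumption 1.** The vectors $M,C,g$ are continuous on $[0,1]$, and $M(s)\ne0$. The torque limits are continuous, and locally Lipschitz in $x_2$ uniformly in $x_1$. The constraint set $\mathcal X\subset[0,1]\times[0,\infty)$ and the target $\mathcal X_T\subseteq\mathcal X$ are compact, and (2) has a solution $u$ at every $x\in\mathcal X$.

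The conditions on $M,C,g$ hold for every regular $C^2$ path. Since $M\neq0$, the solutions of (2) form an interval $[D(x),A(x)]\subseteq[-U,U]$, with $U$ independent of $x$. A *motion* is an absolutely continuous solution of (1) in $\mathcal X$ with $D\le u\le A$ almost everywhere.

**Definition 1.** The *maximal reach-avoid set* $\mathcal R$ consists of the states from which some motion reaches $\mathcal X_T$ at a finite time $t\ge0$.

Every reach-avoid set in the sense of [1] is contained in $\mathcal R$.

A *profile* is a Lipschitz function $y(s)$ on a compact interval, with graph in $\mathcal X$ and $D\le y'\le A$ almost everywhere. Its *duration* is $\int(2y)^{-1/2}ds$.

**Lemma 1.** A motion joins two states if and only if a profile of finite duration joins them.

## III. Control parameterisation and properties

As in [1], we write the input through an actuation level $\lambda\in[0,1]$:
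$$u=D(x)+\lambda\,\big(A(x)-D(x)\big).\tag{3}$$
The bounds $A$ and $D$ can be discontinuous at zero-inertia points, and they can vanish at rest. We single out the states where this may happen.

**Definition 2.** A state $x\in\mathcal X$ is *critical* if, for some joint $i$,
$$C_i(x_1)x_2^2+g_i(x_1)\in\{\tau_i^{\min}(x),\tau_i^{\max}(x)\},$$
and either $x_2=0$ or $x_1$ lies in the boundary of $\{M_i=0\}$ relative to $[0,1]$.

**Assumption 2.** We are given finitely many points of $\mathcal X$, called *vertices*, and finitely many *edges*, $n$ objects in total, with the following properties.

(a) Each edge is an open vertical segment, or the graph $y=\gamma(s)$ of a $C^1$ function on an open interval. It converges to a vertex at each end. Edges are pairwise disjoint and contain no vertex.

(b) The set $\operatorname{bd}\mathcal X\cup\operatorname{bd}\mathcal X_T$ contains every edge and is covered by the edges and vertices. Every critical state is a vertex.

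(c) Each edge is contained in or disjoint from $\mathcal X_T$, and likewise for the axis. On each nonvertical edge, $\gamma'-A$ and $\gamma'-D$ have constant signs, zero being allowed.

**Proposition 1.** Let Assumption 1 hold.

(i) Near a noncritical state, $A$ and $D$ are continuous on $\mathcal X$ and uniformly Lipschitz in $x_2$. Neither vanishes at a noncritical state on the axis.

(ii) Suppose that $\mathcal X$, $\mathcal X_T$ and the functions in (2) are subanalytic, and that there are finitely many critical states. Then vertices and edges as in Assumption 2 exist.

Part (ii) covers spline paths with polynomial or trigonometric constraints. For such data, the critical states are finite in number whenever the torque limits are constant and $\tau_i^{\min}<g_i<\tau_i^{\max}$.

## IV. Ordering properties of extremal trajectories

From now on Assumptions 1 and 2 hold, unless stated otherwise.

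The vertical lines through the vertices cut the plane into *slabs* $a\le s\le b$. Extra lines may be inserted freely. Over $(a,b)$ the edges cut a slab into open bands. Each band lies in $\mathcal X_T$, in $\mathcal X\setminus\mathcal X_T$, or outside $\mathcal X$.

A *corridor* is the closure of a band in $\mathcal X\setminus\mathcal X_T$, or of the part over $(a,b)$ of a nontarget edge with both adjacent bands outside $\mathcal X$. We write it as
$$\mathcal C=\{(s,y):a\le s\le b,\ \ell(s)\le y\le h(s)\},$$
with *floor* $\ell$ and *ceiling* $h$. These coincide in the second case.

A nontarget edge lies in $\operatorname{bd}\mathcal X$, so it borders the exterior of $\mathcal X$ and belongs to exactly one corridor of the slab. Hence, over $(a,b)$, a profile stays in one corridor until it meets $\mathcal X_T$. We discard corridors contained in the axis, since they allow no progress in finite time. The others have $h>0$ on $(a,b)$.

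Fix a corridor, and let $\pi_s$ be the projection of $\mathbb R$ onto $[\ell(s),h(s)]$. Define
$$\bar A(s,y)=A(s,\pi_sy),\qquad \bar D(s,y)=D(s,\pi_sy).$$
These functions are bounded and continuous on $(a,b)\times\mathbb R$. Solutions of $y'=\bar A$ and $y'=\bar D$, extended continuously to $[a,b]$, are called *$A$-curves* and *$D$-curves*. They may leave the corridor.

**Lemma 2.**

(i) Exactly one curve of each kind passes through every point with $a<s<b$, and through every noncritical point of $\mathcal C$. Curves of one kind are totally ordered. Their values at $a$ and at $b$ are continuous, nondecreasing and surjective functions of their value at $(a+b)/2$. In particular, through every point $z$ there is a highest $A$-curve $\alpha_z$ and a highest $D$-curve $\delta_z$.

(ii) Let a Lipschitz function $y$ run from $z_1$ to $z_2$, with $\bar D\le y'\le\bar A$ almost everywhere. Then $y\le\min(\alpha_{z_1},\delta_{z_2})$.

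(iii) The difference of two curves, or of a curve and $\ell$ or $h$, has monotone sign on $(a,b)$. If a curve $f$ is strictly below $h$ and later meets it before $b$, then $f(b)>h(b)$. If it is strictly above $\ell$ and later meets it before $b$, then $f(b)<\ell(b)$.

Call a function $f$ *passable* at an endpoint of its interval if $\int\max(f,0)^{-1/2}ds$ converges near that endpoint. The next lemma is the basis of the algorithm. The floor and ceiling never obstruct a profile between two points of the corridor, and the finite-time requirement splits into separate tests on three functions.

**Lemma 3.** Let $z_j=(s_j,y_j)\in\mathcal C$, with $s_1<s_2$. A profile in $\mathcal C$ joins $z_1$ to $z_2$ if and only if
$$\alpha_{z_1}(s_2)\ge y_2\quad\text{and}\quad\delta_{z_2}(s_1)\ge y_1.\tag{4}$$
In that case the greatest such profile is $y^\star=\min(\alpha_{z_1},\delta_{z_2},h)$. Its duration is finite if and only if these three functions are passable at both ends of $[s_1,s_2]$. This is automatic at $s_j$ unless $z_j$ is a vertex on the axis.

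## V. Computation of the maximal reach-avoid set

### A. Propagation across a corridor

A point of $\mathcal C$ is *ordinary* if $s<b$ and it is not a vertex. Let $I\subseteq[\ell(b),h(b)]$ be a nonempty interval, not necessarily closed. Put $I^*=I$ if both $h$ and $\delta_{(b,0)}$ are passable at $b$, and $I^*=I\setminus\{0\}$ otherwise.

**Lemma 4.**

(i) The ordinary points that reach $\{b\}\times I$ within $\mathcal C$ in finite time form the *tube*
$$\mathcal P(I)=\{z:\ \alpha_z\text{ is passable at }b,\ \ [\delta_z(b),\alpha_z(b)]\cap I^*\ne\emptyset\}.\tag{5}$$
If $I^*\neq\emptyset$, this is the set of ordinary points between an $A$-curve $p^-$ and a $D$-curve $p^+$, with $p^-(b)=\inf I$ and $p^+(b)=\sup I$. Each of the two inequalities is strict throughout or weak throughout.

(ii) Suppose the ceiling lies in $\mathcal X_T$. An ordinary point $z\notin\mathcal X_T$ reaches it over $(a,b)$, within $\mathcal C$ and in finite time, if and only if $\alpha_z(b)>h(b)$. For a floor in $\mathcal X_T$, the condition is $\delta_z(b)<\ell(b)$.

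We call the sets defined by the inequalities in (ii) *half-tubes*. Each is bounded by a single curve, which ends at $(b,h(b))$ or $(b,\ell(b))$.

Reflecting $s$ in part (i) gives, for a vertex $w\in\mathcal C$ on the line $s=a$, the tube $\mathcal F(w)$ of points over $(a,b)$ that $w$ reaches within $\mathcal C$ in finite time.

**Algorithm 1: Maximal reach-avoid set**

1. On the rightmost vertex line, set $\mathcal Y=\mathcal X_T$.
2. For each slab $[a,b]$, from right to left, perform steps 3–5.
3. Add $\mathcal X_T\cap\{a\le s<b\}$ to $\mathcal Y$.
4. In each corridor, add $\mathcal P(I)$ for each component $I$ of $\mathcal Y(b)\cap[\ell(b),h(b)]$. Add the half-tube of any floor or ceiling in $\mathcal X_T$.
5. Add each vertex $w$ on $s=a$ for which, in some corridor, $\mathcal F(w)$ meets $\mathcal Y$ at abscissae arbitrarily close to $a$.
6. Return $\mathcal Y$.

### B. Exactness and complexity

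We count each of the following as one operation.

- **(O1)** Integrate $y'=A$ or $y'=D$, or its extension, from a point. At a critical point, where several curves may meet, select the highest, the lowest, or the infimum of the passable ones.
- **(O2)** Compare two curves or edges at, or just to one side of, an abscissa, and find where their order next changes.
- **(O3)** Decide whether a curve or edge is passable at a point.

The algorithm of [1] also treats integration and intersection as exact steps. The selection in (O1) and the test (O3) are additional, and are nontrivial only at critical states and at vertices on the axis. We make no claim about bit complexity.

Let $\Omega$ be $\operatorname{int}\mathcal X$ with $\mathcal X_T$ and the vertices removed. An *extremal arc* is a maximal solution of $y'=A$ or $y'=D$ in $\Omega$.

**Theorem 1.** Under Assumptions 1 and 2, the following hold.

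(i) Algorithm 1 terminates and returns exactly $\mathcal R$.

(ii) The boundary of $\mathcal R$ is covered by the vertices, the edges and at most $4n$ extremal arcs, each having a vertex as its right endpoint.

(iii) The algorithm can be run with $O(n\log n)$ operations (O1)–(O3) and bookkeeping steps.

(iv) Every state of $\mathcal R$ reaches $\mathcal X_T$ by a motion with at most $3n$ pieces. Each piece has $\lambda=0$, has $\lambda=1$, or follows an edge.

The orders in (ii) and (iii) cannot be improved. Take $|u|\le1$, a tall rectangle, and $k$ widely spaced target points on its right side. Then $2k$ arcs are needed. Listing them by height sorts the points, which requires on the order of $k\log k$ comparisons.

Say that a motion has *margin* $\epsilon$ if its torques stay at least $\epsilon$ inside their limits, and every point of $[0,1]\times[0,\infty)$ within distance $\epsilon$ of it lies in $\mathcal X$.

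**Corollary 1.** Suppose only Assumption 1, and let $\mathcal X_T=\mathcal X\cap\mathcal S$ with $\mathcal S$ closed and semialgebraic, for instance a segment. For every $\epsilon>0$ there are semialgebraic approximate data on which Algorithm 1 terminates and returns a set $\mathcal R_\epsilon\subseteq\mathcal R$. This set contains every state that reaches $\mathcal X_T$ by a motion with margin $\epsilon$.

## VI. Controller design

The motions in Theorem 1(iv) depend on the initial state and use discontinuous inputs. We now ask how much of $\mathcal R$ a single Lipschitz law $\lambda:\mathcal X\to[0,1]$ can serve.

Let $\mathcal R(\lambda)$ be the set of states from which a closed-loop motion of (1), (3) reaches $\mathcal X_T$. The *gain* of $\lambda$ is its Lipschitz constant in $x_2$. With area measured in the $(x_1,x_2)$-plane, put
$$E(L)=\inf\{\operatorname{area}(\mathcal R\setminus\mathcal R(\lambda)):\ \lambda\text{ is Lipschitz with gain at most }L\}.$$

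The *lower* and *upper ends* of $\mathcal R$ are the points $(s,\inf I)$ and $(s,\sup I)$, where $I$ is a component of $\mathcal R(s)$. We use two closed sets of ends.

- $\mathcal Z_u$ is the closure of the upper ends over the open slabs, omitting those on edges with $\gamma'\ge A$.
- $\mathcal Z_l$ is the closure of the lower ends over the open slabs, omitting those on edges with $\gamma'\le D$, together with the states of $\mathcal R$ on the axis.

**Definition 3.** A *fork* is a point $w\in\Omega$ with $A(w)>D(w)$ near which the complement of $\mathcal R$ is the open wedge between the two extremal arcs leaving $w$ to the right.

**Assumption 3.** The target lies on a line $x_1=c$. The set $\mathcal R$ is closed and contains no critical state, and $A>0$ at its states on the axis. Every point of $\mathcal Z_u\cap\mathcal Z_l$ is a fork.

These conditions can be checked on the output of Algorithm 1. The last one excludes, for example, a one-point target inside the admissible speed range.

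**Theorem 2.** Under Assumptions 1–3 there are finitely many forks $w=(w_1,w_2)$, written in the coordinates $(x_1,x_2)$, and
$$\lim_{L\to\infty}L^2E(L)=\Gamma:=\frac12\sum_{\text{forks }w}\frac{w_2}{A(w)-D(w)}.\tag{6}$$
A Lipschitz law with $\mathcal R(\lambda)=\mathcal R$ exists if and only if there is no fork.

## VII. Examples

### A. An island

Illustrative Example 1 satisfies Assumptions 1–3. Its only fork has $w_1=\frac12-\frac{\sqrt2}{10}$ and $w_2=\sqrt3$. Hence $E(L)\sim\sqrt3/(4L^2)$.

### B. Critical states

Take two unit masses on the path $(s,(s-\frac12)^2/2)$, with $|\tau_i|\le1$. Then (2) reads $|u|\le1$ and $|(s-\frac12)u+x_2^2|\le1$. On the line $x_2=1$ we get $A=1$ for $s\le\frac12$ and $A=0$ for $s>\frac12$. This is a singularity of the kind studied in [6]. It shows that the Lipschitz property in [1, Proposition 1] must exclude critical states.

Next take $-2\le u\le2s-1$ and $0\le y\le1$, with the right side as target. Then $\mathcal R$ omits exactly the states with $s\le\frac12$ and $y\le(s-\frac12)^2$. The parabola is a profile that leads to the target, but its duration is infinite. Thus $\mathcal R$ need not be closed, and the passability tests are needed.

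### C. Necessity of a finite description

Take $|u|\le1$, the floor $y=1+s/2$, and the ceiling $y=5-s+\varphi(s)$, where
$$\varphi(s)=\mu e^{-1/s}(2+\sin s^{-2}),\qquad\varphi(0)=0.$$
For small $\mu>0$, both bounds are smooth and strictly monotone. With the right side as target, full braking shows that the upper boundary of $\mathcal R$ is $5-s+\min_{[s,1]}\varphi$.

This running minimum is positive for $s>0$ and tends to $0$ as $s\to0$. It is locally constant wherever $\varphi'<0$, and such points accumulate at $0$. The boundary therefore contains pieces of infinitely many distinct extremal arcs. In particular, the finite partition asserted in [1, Lemma 4] does not follow from smoothness and monotonicity.

## VIII. Conclusions

When the boundaries and critical states have a finite description, the maximal reach-avoid set of the path dynamics has linear size and is computed exactly by one sweep. Under Assumption 3, forks are the only obstruction to a single Lipschitz feedback, and (6) gives their cost. We have not treated the bit complexity of the operations, or the loss of area when Assumption 3 fails.

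## Appendix

### A. Proof of Lemma 1

Along a motion $|\dot y|\le U\dot s$, so $y$ is a Lipschitz function of $s$. The times at which $x_2=0$, or at which the dynamics or input bounds fail, are mapped by $x_1$ to a null set. At all other times $y'=u$. By a change of variables, the duration equals the time spent with $x_2>0$.

Conversely, let a profile have finite duration. Then $t(s)=\int(2y)^{-1/2}ds$ is absolutely continuous, with derivative bounded below by a positive constant. Its inverse satisfies $\dot s=\sqrt{2y(s)}$. This continuous function of time is positive almost everywhere. Where it is positive, it is locally Lipschitz, with derivative $y'\in[D,A]$ almost everywhere. It is therefore $U$-Lipschitz and defines a motion. ∎

### B. Proof of Proposition 1

(i) Let $x$ be noncritical, and let $J=\{i:M_i(x_1)\ne0\}$, which is nonempty. Near $x$, the joints in $J$ confine $u$ to a bounded interval. Its endpoints are a maximum and a minimum of functions that are continuous and Lipschitz in $x_2$.

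Let $i\notin J$. If $M_i$ vanishes near $x_1$, joint $i$ does not restrict $u$ there. Otherwise both of its inequalities are strict at $x$, so they hold nearby for all $u$ in the bounded interval. Thus $J$ determines $A$ and $D$ near $x$.

If $x_2=0$ and $A(x)$ or $D(x)$ vanishes, some joint is saturated at $u=0$, which would make $x$ critical.

(ii) Bounded subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$, and hence so are $A$ and $D$. We use three facts from [18]:

- finitely many definable planar sets have a common finite decomposition into $C^1$ cells;
- the boundary of a definable set has empty interior;
- a bounded definable function of one variable has one-sided limits.

Decompose the plane compatibly with $\mathcal X$, $\mathcal X_T$, their boundaries, the axis and the critical states. Take as edges the one-dimensional cells in the boundaries. The functions $\gamma'-A$ and $\gamma'-D$ are definable, so finitely many further cuts make their signs constant. Take as vertices the endpoints of the edges, the remaining boundary points and the critical states, cutting any edge that contains one. ∎

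### C. Proof of Lemma 2

We use standard facts about a continuous scalar field $f$ [19, Chapters II–III]. Solutions exist. If they are unique, they depend continuously on their initial values. In that case, a Lipschitz function with $y'\le f(s,y)$ almost everywhere that starts at or below a solution stays at or below it.

(i) Near any of the points in question, Proposition 1 gives
$$|\bar A(s,y)-\bar A(s,\tilde y)|\le K\big|\sqrt{\pi_sy}-\sqrt{\pi_s\tilde y}\big|.$$
This is a local Lipschitz bound unless the point is some $(s_0,0)\in\mathcal C$. At such a point $A\ne0$, so on each side of $s_0$ all solutions through it have the same strict sign.

On a side where they are negative, the field does not depend on $y$. On a side where they are positive, they exceed a multiple of $|s-s_0|$. The bound then becomes $K'|y-\tilde y|\,|s-s_0|^{-1/2}$, whose coefficient is integrable. Gronwall's inequality gives uniqueness. The same argument applies to $\bar D$.

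Uniqueness gives the ordering and continuous dependence on $(a,b)$. The slope bound $U$ extends continuity to the end values and gives surjectivity.

(ii) If $z_1$ has abscissa greater than $a$, then $y\le\alpha_{z_1}$ by comparison. Otherwise, every $A$-curve higher than $\alpha_{z_1}$ passes strictly above $z_1$. It exceeds $y$ near $a$, and so dominates $y$ throughout. Let these curves decrease to $\alpha_{z_1}$. Reflecting $s$ gives $y\le\delta_{z_2}$.

(iii) Two curves of the same kind have a difference of constant sign. For an $A$-curve $\alpha$ and a $D$-curve $\delta$, comparison and uniqueness show that both $\delta\le\alpha$ and $\delta<\alpha$ persist to the right.

Let $f$ be an $A$-curve. Wherever $f\ge h$, we have $(f-h)'=A(s,h)-h'$, which has a fixed sign. If this sign is zero, $h$ is an $A$-curve, and $f-h$ has constant sign. Otherwise $f-h$ is strictly monotone, in a fixed direction, wherever it is nonnegative. Its sign is therefore monotone.

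A first contact from below forces $A(s,h)-h'>0$, so $f-h$ increases from then on. The arguments for $D$-curves and for the floor are the same. ∎

### D. Proof of Lemma 3

By Lemma 2(ii), any profile in $\mathcal C$ from $z_1$ to $z_2$ lies below $y^\star$. This gives (4).

Conversely, assume (4). Then $f=\min(\alpha_{z_1},\delta_{z_2})$ joins $z_1$ to $z_2$ and satisfies $\bar D\le f'\le\bar A$ almost everywhere.

Suppose $f>h$ on some maximal interval. Then $f=h$ at both of its ends, and $D(s,h)\le f'\le A(s,h)$ in between. So neither $h'>A$ nor $h'<D$ can hold throughout that interval. By Assumption 2(c), $D\le h'\le A$ on the whole edge. The same reasoning applies to the floor.

Thus any edge that $f$ crosses is itself a profile. It follows that $s\mapsto\pi_sf(s)$ is a profile, since almost everywhere it has the value and derivative of $f$ or of such an edge. It is at least $\min(f,h)=y^\star$, and so equals $y^\star$.

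The function $(y^\star)^{-1/2}$ is at least each of $\alpha_{z_1}^{-1/2}$, $\delta_{z_2}^{-1/2}$ and $h^{-1/2}$, and at most their sum. A zero of $y^\star$ that is not a vertex lies on a floor contained in the axis. There $h>0$, and by Proposition 1(i) each of the two curves is positive or has a simple zero. The duration therefore converges near that point. Vertices can occur only at $z_1$ and $z_2$. ∎

### E. Proof of Lemma 4

(i) Let $z$ be ordinary. By Lemma 2(i), the curve $\delta_{(b,y_2)}$ passes at or above $z$ if and only if $\delta_z(b)\le y_2$. So (4) reads $\delta_z(b)\le y_2\le\alpha_z(b)$.

The greatest profile has the least duration. By Lemma 3, that duration is always finite if $y_2>0$. If $y_2=0$, it is finite exactly when $\alpha_z$, $\delta_{(b,0)}$ and $h$ are passable at $b$. This proves (5).

By Lemma 2(ii), $\delta_z(b)\le\alpha_z(b)$. Hence (5) splits into two conditions:

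- $\alpha_z$ is passable at $b$ and ends at or above some point of $I^*$;
- $\delta_z$ ends at or below some point of $I^*$.

The first defines an upward closed family of $A$-curves. It contains all curves ending above $\inf I$ and none ending below it. Its infimum $p^-$ therefore ends at $\inf I$, and the inequality is weak exactly when $p^-$ belongs to the family. The second condition gives $p^+$ in the same way.

(ii) Since $\mathcal X_T$ is closed, $z$ is strictly below the ceiling. If $z$ reaches the ceiling before $b$, then $\alpha_z$ meets it before $b$ by (4). Lemma 2(iii) gives $\alpha_z(b)>h(b)$.

Conversely, if $\alpha_z(b)>h(b)$, then $\alpha_z$ meets the ceiling at a point $z_2$ over $(a,b)$. Lemma 2(ii), applied to $\alpha_z$, gives (4). Neither $z$ nor $z_2$ is a vertex, so the duration is finite.

For the floor, note as in (i) that a profile from $z$ stays at or above $\delta_z$, and argue in the same way. ∎

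### F. Proof of Theorem 1

**(i)** On the rightmost vertex line, $\mathcal R$ agrees with $\mathcal X_T$. Suppose that $\mathcal Y(b)=\mathcal R(b)$ and that this slice is a finite union of intervals.

Take a state with $a\le s<b$ that is neither a vertex nor in $\mathcal X_T$. Stop any profile from it when it first meets $\mathcal X_T$ or the line $s=b$. This shows that the state belongs to $\mathcal R$ if and only if it reaches, within one corridor and in finite time, either a target edge or $\{b\}\times\mathcal R(b)$. By Lemma 4, step 4 adds exactly these states, apart from states already in $\mathcal X_T$.

Let $w\notin\mathcal X_T$ be a vertex on $s=a$. A profile of finite duration from $w$ to the target initially stays in one corridor, and there it lies in $\mathcal F(w)\cap\mathcal R$. Conversely, if $\mathcal F(w)$ meets $\mathcal R$, then $w\in\mathcal R$. So step 5 is correct. By Lemma 2(iii) the order of the curves involved is constant near $a$, so this test needs finitely many comparisons.

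The slice $\mathcal R(a)$ is again a finite union of intervals, and the induction continues.

**(ii)** Let $z_0\in\Omega$ be a lower end, with abscissa in $[a,b)$. It lies on the lower curve $p$ of a tube or half-tube. Since $\ell(b)\le p(b)\le h(b)$, Lemma 2(iii) keeps $p$ strictly between floor and ceiling from $z_0$ until $b$.

We claim that $z=(b,p(b))$ lies on no edge.

*Vertical edge.* Here $\ell(b)<p(b)<h(b)$, so $p(b)=\inf I$ and $z$ is a lower end. But the edge either lies in $\mathcal X_T$, or has the exterior of $\mathcal X$ on its right and is disjoint from $\mathcal R$. In neither case does it contain an end.

Any other edge through $z$ is the floor or the ceiling. By uniqueness at $z$ it is not an $A$-curve, so $p$ meets it transversally by Assumption 2(c). Three cases remain.

*Target edge.* All solutions of $y'=A$ starting near $z_0$ also meet this edge, in finite time. Then $z_0\in\operatorname{int}\mathcal R$, a contradiction.

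*Nontarget floor.* Here $\ell'>A$. Along any profile starting close to $z$, the difference $y-\ell$ decreases at a uniform rate, so the profile cannot be continued to the target. Thus $z$ is not in the closure of $\mathcal R$, contradicting $p(b)=\inf I$.

*Nontarget ceiling.* Here $h'<A$ and $I=\{h(b)\}$. So $z\in\mathcal R$, while the points just below it are not. Hence $z$ lies on the lower curve of a tube in the next slab to the right. Since $h'<A$, that curve ends strictly above the ceiling, contradicting Lemma 4(i).

This proves the claim. Consequently $z$ is a vertex, or $z\in\Omega$ and is again a lower end. By induction, the arc of $y'=A$ through $z_0$ continues to a vertex, where it is one of the curves started in step 4. Since slab lines may be inserted anywhere, every point of the arc to the right of $z_0$ is a lower end. Upper ends are handled in the same way, exchanging $A$ with $D$ and floor with ceiling.

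At one vertex, step 4 starts at most four curves per corridor: one $p^-$, one $p^+$ and two half-tube curves. The number of bands touching a vertex from the left is at most one more than the number of edges arriving there from the left. Summing over the vertices gives at most $4n$ arcs, and these contain all ends in $\Omega$.

Finally, take a point of $\Omega$ on none of these arcs. Surround it by a box in $\Omega$ that avoids them and whose height exceeds $2U$ times its width. Each vertical section of the box lies in $\mathcal R$ or misses it. Suppose one section lies in $\mathcal R$. A profile from its midpoint to the target meets every section to its right, and an extremal arc through the midpoint meets every section to its left. Then the whole box lies in $\mathcal R$. So the point is not in $\operatorname{bd}\mathcal R$.

Outside $\Omega$, the boundary of $\mathcal R$ lies in the edges and vertices.

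**(iii)** Sweep a vertical line from right to left. Keep the edges and the ends in $\Omega$ that it crosses in a balanced search tree, ordered by height. Record whether each of them, and each gap between neighbours, belongs to $\mathcal R$.

The *events* are the vertices, the vertical edges, and the points where an arc stops being an end. By (ii), arcs are created only at vertices and never resume being ends. There are thus at most $5n$ events.

The records do not change away from the events:

- For a gap, this is the box argument above.
- Along an arc, membership clearly passes to the left. It passes to the right because a tube includes its bounding curve only if $I$ contains the corresponding endpoint.
- Consider a stretch of a nontarget edge that contains no event. If the adjacent gap lies in $\mathcal R$ and some admissible slope points strictly into it, the stretch lies in $\mathcal R$. Otherwise, any profile of finite duration from the stretch to the target must follow the stretch to its right end. If one exists, the edge is off the axis and is a profile by Assumption 2(c), so the whole stretch lies in $\mathcal R$.

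By Lemma 4, an arc can stop being an end only at a vertex, at a vertical edge, or where it meets a neighbour in the tree. For each pair of neighbours, a bounded number of calls to (O2) finds where an arc hits an edge or two components merge. We keep these points in a priority queue, as in [15].

At an event, we perform steps 3–5 only for the corridors and components that touch it. This takes a bounded number of operations and of tree and queue updates for the event and for each incident edge or arc. There are $O(n)$ incidences, and each update costs $O(\log n)$.

**(iv)** Take a profile of finite duration, up to its first meeting with $\mathcal X_T$. On each of the fewer than $n$ slabs, replace it by the profile $y^\star$ of Lemma 3 with the same endpoints. This does not increase the duration. By Lemma 2(iii), each of the three functions defining $y^\star$ is minimal on an interval. So there are at most three pieces per slab. ∎

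### G. Proof of Corollary 1

Tile $[0,1]\times[0,\infty)$ by congruent closed squares of diameter less than $\epsilon$. Let $\mathcal Q$ be the union of those contained in $\mathcal X$. Every motion with margin $\epsilon$ stays in $\mathcal Q$.

Approximate the functions in (2) uniformly by polynomials on a rectangle containing $\mathcal X$. Since $M\ne0$, all sufficiently close approximations confine $u$ to a common bounded set. Choose them so that, on this set, the slack of each inequality changes by less than $\epsilon/4$. Then tighten every torque limit by some $\theta\in(\epsilon/4,3\epsilon/4)$.

Every input admissible for the new data is admissible for the old data. Every input with margin $\epsilon$ is admissible for the new data.

Let $\tilde{\mathcal X}$ be the set of states in $\mathcal Q$ at which the new inequalities are solvable, and take $\tilde{\mathcal X}\cap\mathcal S$ as target. Both sets are compact and semialgebraic.

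The critical states lie on the axis and on finitely many vertical lines that do not depend on $\theta$. On each line they are zeros of finitely many polynomials in one variable. Each of these vanishes identically for at most one $\theta$. Avoid those values, and apply Proposition 1(ii) and Theorem 1. ∎

### H. Proof of Theorem 2

The forks are exactly the points of the compact set $\mathcal Z_u\cap\mathcal Z_l$, and each is isolated in it. Hence they are finite in number. By Proposition 1 and compactness, $A$ and $D$ are continuous on $\mathcal R$ and uniformly Lipschitz in $x_2$ there. Write $f=D+\lambda(A-D)$. Below, $K$ denotes positive constants independent of $L$.

*Step 1: invariance.* Let $z\in\mathcal R$ have abscissa $\sigma<c$. Suppose that, near $z$, $\lambda=0$ on $\mathcal Z_u$ and $\lambda=1$ on $\mathcal Z_l$.

Just to the right of $\sigma$, a profile from $z$ to the target lies in one component $[r^-(s),r^+(s)]$ of $\mathcal R(s)$, where each of $r^\pm$ is an edge or an extremal arc. From every point of this component some profile continues inside it. Hence $(r^+)'\ge D$ and $(r^-)'\le A$.

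Near $z$, either $\lambda=0$ on $r^+$ or $(r^+)'\ge A$. In both cases $f\le(r^+)'$ on $r^+$. Likewise $f\ge(r^-)'$ on $r^-$. So the solution of $y'=f$ from $z$ stays in $\mathcal R$ for a short interval.

Since $\mathcal R$ is closed, this solution continues to $\mathcal X_T$, unless it first meets a point near which the conditions on $\lambda$ fail.

If $\lambda=1$ at the states of $\mathcal R$ on the axis, then $f$ is bounded below by a positive constant near them. Solutions are then unique, as in Lemma 2(i). They satisfy $y(s)\ge(s-\sigma)/K$, so their durations are bounded by a constant that depends on $\lambda$ only through its values near the axis.

If there is no fork, $\mathcal Z_u$ and $\mathcal Z_l$ are disjoint compact sets. A Lipschitz $\lambda$ equal to $0$ on the first and $1$ on the second gives $\mathcal R(\lambda)=\mathcal R$.

*Step 2: the flow near a fork.* Near a fork $w$, put $\xi=x_1-w_1$ and $v=x_2$. The closed loop reads
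$$\frac{dv}{d\xi}=d+\lambda k,\qquad d=\frac Dv,\qquad k=\frac{A-D}{v}.$$
Let $\kappa=k(w)$, and fix $0<\eta<\kappa/8$. Take a box $B=\{|\xi|\le\rho,\ |v-w_2|\le H\rho\}$, where $H$ exceeds three times a local bound on the slopes. Choose $\rho$ so small that:

- the doubled boxes $2B$ of different forks are disjoint and lie in $\Omega$;
- the wedge description of Definition 3 holds in $2B$;
- $d$ and $k$ stay within $\eta$ of their values at $w$ on $2B$.

Let $v^+$ and $v^-$ be the solutions through $w$ with $\lambda=1$ and $\lambda=0$. Their difference is increasing and equals $\kappa\xi+o(\xi)$. For large $L$, it equals $1/L$ at some $\xi_L\sim1/(\kappa L)$. The part $W$ of the wedge with $\xi\le\xi_L$ has
$$\operatorname{area}W=\frac{1+o(1)}{2\kappa L^2}.\tag{7}$$

Given a Lipschitz law, follow the two closed-loop solutions through $(\xi_L,v^\pm(\xi_L))$ back to $\xi=-\rho$. They stay in $B$ and bound a closed region $G$, which contains $W$ by comparison. Every interior point of $G$ is carried into the open wedge. So $G\setminus W$ lies in $\mathcal R\setminus\mathcal R(\lambda)$, up to a null set.

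Let $\omega(\xi)$ be the vertical width of $G$, and let $\Delta\lambda$ be the value of $\lambda$ on its upper side minus the value on its lower side. Then
$$\omega(\xi_L)=1/L,\qquad|\omega'-k\,\Delta\lambda|\le K\omega,\tag{8}$$
where $k$ is evaluated on the lower side.

*Step 3: lower bound.* If the gain is at most $L$, then (8) gives $\omega'\le((\kappa+\eta)L+K)\omega$. Integrating backwards from $\xi_L$,
$$\operatorname{area}G\ge\frac{1-o(1)}{(\kappa+\eta)L^2},$$
uniformly over all such laws. Subtract (7), sum over the forks and let $\eta\to0$. This gives
$$\liminf_{L\to\infty}L^2E(L)\ge\sum_w\frac1{2\kappa}=\Gamma.$$
Since $E$ is nonincreasing, no Lipschitz law serves all of $\mathcal R$ when there is a fork.

*Step 4: upper bound.* Fix a Lipschitz $\lambda_0:\mathcal X\to[0,1]$ that equals $0$ on $\mathcal Z_u$ and $1$ on $\mathcal Z_l$ outside the interiors of the boxes $B$. For each fork, fix a Lipschitz cutoff $\chi$ with values in $[0,1]$, equal to $1$ on $B$ and $0$ outside $2B$.

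With $m=(v^++v^-)/2$, define on $2B$
$$\lambda=(1-\chi)\lambda_0+\chi\,\operatorname{sat}_{[0,1]}\!\Big(\tfrac12+L\big(v-m(\xi)\big)\Big),$$
where $\operatorname{sat}_{[0,1]}$ clips to $[0,1]$. Put $\lambda=\lambda_0$ elsewhere.

This law is Lipschitz, and its difference quotients in $v$ lie in $[-K,L+K]$. It equals $0$ on $\mathcal Z_u$ and $1$ on $\mathcal Z_l$, except on the sides of the sets $W$. By Step 1, the solution from any state of $\mathcal R\setminus\mathcal R(\lambda)$ stays in $\mathcal R$ until it meets such a side. That state therefore lies in $G\setminus W$, or its solution enters $G$ through the left side $\xi=-\rho$.

In $B$ we have $d<m'<d+k$, because $\eta<\kappa/8$. So the strip $|v-m|\le1/(2L)$ is invariant backwards in $\xi$ and contains $G$. Inside this strip $\Delta\lambda=L\omega$, and (8) gives $\omega'\ge((\kappa-\eta)L-K)\omega$. Hence, for large $L$,
$$\operatorname{area}G\le\frac{1+o(1)}{(\kappa-\eta)L^2},\qquad\omega(-\rho)\le e^{-L/K}.$$

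It remains to bound the states whose solutions enter $G$ from the left. Let $y_1>y_2$ be two such solutions, with speeds $v_1,v_2$. The lower bound on the difference quotients of $\lambda$ gives
$$(y_1-y_2)'\ge-K(v_1-v_2)=-\frac{2K}{v_1+v_2}\,(y_1-y_2).$$
Since $\lambda=\lambda_0$ near the axis, Step 1 bounds $\int ds/v_1$ independently of $L$. By Gronwall's inequality, $y_1-y_2\le K\omega(-\rho)$ at every earlier common abscissa. Each vertical section of this set of states thus has diameter at most $K\sqrt{\omega(-\rho)}$ in $x_2$. Its area is exponentially small in $L$.

Together with (7), this gives
$$E(L+K)\le\frac1{L^2}\left(\sum_w\Big(\frac1{\kappa-\eta}-\frac1{2\kappa}\Big)+o(1)\right).$$
Letting $L\to\infty$ and then $\eta\to0$ proves (6). ∎
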